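# A SHORT PROOF OF THE 2/9 THEOREM FOR HV-PARALLELOGRAMS IN CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huo and Ni (2009) showed that every planar convex body contains an hv-parallelogram with at least 2/9 of its area, and that this constant is best possible. Here dyadic intervals of all scales are allowed. We give a short, self-contained proof of both assertions.

The lower bound comes from comparing one concave function with one of its secant lines. It needs no classification of shapes, and the direction of the parallel sides may be chosen in advance. The upper bound comes from a single square, tilted by 45 degrees, in which the ratio is exactly 2/9. An elementary proof of the counting theorem of the same paper is also included.

*Key words and phrases:* Concave functions, convex sets, dyadic intervals, hv-parallelograms, multiscale detection.

## 1. Introduction

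A convex object in a noisy image can be sought through simpler sets that fit inside it. The hv-parallelograms of Arias-Castro, Donoho and Huo (2005) serve this purpose: they have two sides parallel to a coordinate axis, and they span a dyadic interval of the other axis. How much of a convex object can one such parallelogram be guaranteed to cover? The central geometric result of Huo and Ni (2009), their Theorem 5, is that the answer is 2/9. They describe its proof as "lengthy and tedious" and refer the reader to Ni and Huo (2005) and Ni (2005).

A triangle illustrates the idea of the present proof. In the triangle with vertices $(0,0)$, $(3,0)$ and $(3,3)$, the vertical chords of length at least $t$ lie over an interval of length $3-t$. For $t=1$ this interval has length 2, which forces it to contain a dyadic interval of length 1. For $t=2$ it has length 1, which forces it to contain a dyadic interval of length $1/2$. Either choice gives a parallelogram of area 1 in a triangle of area $9/2$. We show that, after rescaling, one of these two choices works for every convex body.

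- The lower bound 2/9 is reduced to the inequality $M(3-M/2)\le 9/2$.
- Its optimality is reduced to the fact that no power of two lies strictly between $1/8$ and $1/4$.

Section 2 recalls the counting theorem that motivates the problem. Section 3 states the main theorem and proves the lower bound, and Section 4 proves optimality. Section 5 covers earlier work and images of finite resolution, and Section 6 concludes. Statements 1–5 are numbered as in Huo and Ni (2009).

## 2. Formulation and the Number of Convex Sets

Identify the pixels of an $n\times n$ image with the points of $\{0,\dots,n-1\}^2$.

**Definition 1.** (digital convex set) A digital convex set consists of all pixels inside or on a non-degenerate convex polygon whose vertices are pixels.

**Theorem 2.** *For $n\ge5$, an $n\times n$ image has at least $2^{\sqrt n-3}$ digital convex sets. In particular, their number outgrows every polynomial in $n$.*

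The proof is in Appendix A. This growth is the reason for passing to a smaller family of test sets.

## 3. The Minimax Proportion of Hv-parallelograms

### 3.1. Definitions and the main theorem

A *convex body* is a compact convex subset of the plane with positive area. We write $|K|$ for the area of $K$. A *power of two* is a number $2^j$ with $j\in\mathbb Z$.

**Definition 3.** (hv-parallelogram) A v-parallelogram is a parallelogram with two vertical sides whose projection on the $x$-axis is a dyadic interval. Exchanging the axes defines an h-parallelogram. An hv-parallelogram is one of either kind.

**Definition 4.** (dyadic interval) A dyadic interval has the form $[k\delta,(k+1)\delta]$, where $k$ is an integer and $\delta$ is a power of two.

For bodies in the unit square, only the usual dyadic subintervals of $[0,1]$ can occur. Arbitrarily short intervals must be allowed in a statement about all convex bodies, since a body may be smaller than a pixel. Section 5.2 treats the restriction $\delta\ge1/n$.

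**Theorem 5.**

(a) *Every convex body $K$ contains a v-parallelogram of area at least $\frac29|K|$. By symmetry, it also contains such an h-parallelogram.*

(b) *There is a convex body $D\subset[0,1]^2$ that contains no hv-parallelogram of area greater than $\frac29|D|$.*

For a bounded convex set of positive area that is not closed, apply (a) to its closure. The interior of the resulting parallelogram lies in the original set. This matches the convention of Huo and Ni (2009), whose dyadic intervals are open.

### 3.2. Proof of the lower bound

Let $M$ be the length of a longest vertical chord of $K$.

**Scaling.** A map $(x,y)\mapsto(2^jx,cy)$, with $j\in\mathbb Z$ and $c>0$, preserves ratios of areas and permutes the v-parallelograms. It multiplies $|K|/M$ by $2^j$. Choose $j$ to put this quotient in $[9/8,9/4]$, and then choose $c$ to make the area $9/2$. We may thus assume that

$$
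|K|=\frac92,\qquad 2\le M\le4, \tag{3.1}
$$

and we need a v-parallelogram of area 1.

**A concave function.** For $0\le t\le M$, let

$$
J_t=\{x:\ (x,y)\in K\text{ and }(x,y+t)\in K\text{ for some }y\}.
$$

This is the set over which the vertical chords have length at least $t$. It is a nonempty compact interval, being the projection of $K\cap(K-(0,t))$. Denote its length by $w(t)$. Convexity of $K$ gives

$$
\lambda J_t+(1-\lambda)J_u\subset J_{\lambda t+(1-\lambda)u},\qquad 0\le\lambda\le1,
$$

so $w$ is concave. By Fubini's theorem, $|K|=\int_0^M w(t)\,dt$.

**Comparison with a secant.** We claim that

$$
w(1)\ge2\quad\text{or}\quad w(2)\ge1. \tag{3.2}
$$

Suppose not, and let $L$ be the affine function that agrees with $w$ at 1 and 2. Then $L(t)<3-t$ at $t=1$ and $t=2$, and hence throughout $[1,2]$. Concavity gives

$$
\int_0^2 w=\int_0^1\{w(1-u)+w(1+u)\}\,du\le2w(1)=\int_0^2L,
$$

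and it also gives $w\le L$ on $[2,M]$. Since $M/2\in[1,2]$ by (3.1),

$$
\frac92=\int_0^M w\le\int_0^M L=M\,L\Big(\frac M2\Big)<M\Big(3-\frac M2\Big)=\frac92-\frac{(M-3)^2}{2}.
$$

This contradiction proves (3.2).

**The parallelogram.** By (3.2), there is a $t\in\{1,2\}$ for which $J_t$ has length at least $2/t$. It therefore contains two consecutive multiples of $1/t$, and these are the endpoints of a dyadic interval. Over each endpoint, $K$ contains a vertical segment of length $t$. The convex hull of the two segments is a v-parallelogram in $K$ with area $t\cdot(1/t)=1$. This proves Theorem 5(a). ∎

## 4. An Extremal Example

**Proof of Theorem 5(b).** Take the tilted square

$$
D=\Big\{(x,y):\ \Big|x-\frac12\Big|+\Big|y-\frac12\Big|\le\frac38\Big\},\qquad |D|=\frac9{32}.
$$

It is unchanged when the axes are exchanged, so we need only consider v-parallelograms. Its vertical chord over $x\in[1/8,7/8]$ has length $3/4-2|x-1/2|$.

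Let $P\subset D$ be a v-parallelogram over a dyadic interval of length $\delta$. Then $\delta\le1/2$, so $1/2$ is a multiple of $\delta$ and is not interior to that interval. One endpoint is therefore at distance at least $\delta$ from $1/2$, and the vertical sides of $P$ have length at most $3/4-2\delta$. Hence

$$
|P|\le\delta\Big(\frac34-2\delta\Big)=\frac{1-(1-4\delta)(1-8\delta)}{16}\le\frac1{16}=\frac29|D|.
$$

The last inequality holds because a power of two satisfies either $\delta\le1/8$ or $\delta\ge1/4$. ∎

The bound is attained by the rectangle $[1/2,3/4]\times[3/8,5/8]\subset D$.

## 5. Related Works and Applications

### 5.1. Related works

**The constant 2/9.** The theorem is due to Ni and Huo (2005); see also Ni (2005) and Huo and Ni (2009). We know of no other earlier proof. The technical report and the thesis were not available to us, so the comparison of length rests on the authors' own description, and individual steps or the example may have counterparts there. No result from those works is used here.

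**Standard ingredients.** The concavity of $w$ is the one-dimensional case of Brunn's concavity principle, applied to the region under the chord-length function. The bound $\int_0^2w\le2w(1)$ is the midpoint half of the Hermite–Hadamard inequality. Passing from an interval to a dyadic subinterval is a basic device of multiscale detection, as in Arias-Castro, Donoho and Huo (2005).

**Unrestricted parallelograms.** It is classical that a convex body contains a parallelogram, and even a rectangle, with half its area (Radziszewski (1952)). For parallelograms this follows from the midpoint inequality $|K|\le M\,w(M/2)$. Shrinking $J_{M/2}$ to its longest dyadic subinterval may cost a factor of almost four, so that argument guarantees only $1/8$ for hv-parallelograms. Section 3.2 reaches $2/9$ by using two heights, $t$ and $2t$, together with the secant through them.

**Counting.** Theorem 2 is far from sharp: the logarithm of the number of convex lattice polygons in an $n\times n$ square has order $n^{2/3}$ (Bárány (1995)). The parabola construction in Appendix A is folklore. It replaces the recursion used by Huo and Ni (2009).

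### 5.2. Images of finite resolution

For an image of side $n=2^m$, rescaled to the unit square, Huo and Ni (2009) use dyadic intervals of length at least $1/n$. This restriction costs nothing once the body is more than four and a half pixels wide.

**Corollary 6.** *Let $n=2^m$, and let $K\subset[0,1]^2$ be a convex body whose projection on the $x$-axis has length $W>9/(2n)$. Then $K$ contains a v-parallelogram of area at least $\frac29|K|$ whose dyadic interval has length at least $1/n$.*

**Proof.** The convex hull of a longest vertical chord, a leftmost point and a rightmost point of $K$ has area at least $MW/2$. If the parallelogram of Theorem 5(a) has width $\delta$, then

$$
\delta M\ge\frac29|K|\ge\frac{MW}{9}.
$$

Thus $\delta>1/(2n)$. Since $\delta$ and $1/n$ are powers of two, $\delta\ge1/n$. ∎

## 6. Conclusion and Discussion

The 2/9 theorem depends on a convex body only through the concave function $w$ and, after scaling, only through its values at two points. The tilted square shows that allowing both h- and v-parallelograms gives no better worst-case constant than allowing one kind.

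Theorem 5 and Corollary 6 concern area, as does the original theorem. They make no assertion about pixel counts or about rounding vertices to a grid. The detection threshold and the fast algorithm discussed by Huo and Ni (2009) draw on Arias-Castro, Donoho and Huo (2005) and are not reproved here.

## Appendix A: Proof of Theorem 2

Let $k=\lceil\sqrt n\,\rceil\ge3$. The points $p_i=(i,i^2)$, $0\le i<k$, are pixels of the image. For each subset $S$ of these points that contains $p_0,p_1,p_2$, the pixels in the convex hull of $S$ form a digital convex set. This set contains $p_i$ only if $p_i\in S$, because the tangent to the parabola at $p_i$ has all the other $p_j$ strictly above it. Different choices of $S$ therefore give different digital convex sets, and there are $2^{k-3}\ge2^{\sqrt n-3}$ choices. ∎
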